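# Cluster-Based Experiments with Hereditary Uncertainty: The Approximation Threshold of Robust Correlation Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who treats each cluster with probability $q$ can correlate the assignments to lower the worst-case variance of the Horvitz–Thompson estimator. Candogan, Chen and Niazadeh studied this problem when the outcomes range over one box, and obtained a $7/3$-approximation at $q=1/2$. We study it for every *hereditary* uncertainty set, meaning one that is closed under setting outcomes to zero. This class includes all down-closed sets of nonnegative outcomes and, in particular, unions of arbitrarily many boxes.

In this generality, no experiment with nonpositive correlations improves on the factor $4$ achieved by independent assignment. We show that thresholding a Gaussian vector does. It turns any correlation matrix into an experiment whose worst-case variance is larger by at most an explicit factor $\kappa(q)<4$, where $\kappa(1/2)=\pi/2$. This gives a polynomial-time $(\kappa(q)+\varepsilon)$-approximation whenever worst-case outcomes can be found efficiently, and a $2.18$-approximation for every union of boxes at $q=1/2$. The factor $\kappa(q)$ is optimal for every $q$. It equals the integrality gap of the semidefinite relaxation, and it is NP-hard to beat even when each box involves a constant number of clusters.

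**Subject classifications:** Experimental design, robust optimization, cluster-based randomization, semidefinite relaxation, hardness of approximation.

## 1 Introduction

Online platforms limit interference by giving all users in a cluster the same variant. Few experimental units remain after clustering, so the joint distribution of their assignments matters. Candogan, Chen and Niazadeh (2023), henceforth CCN, formulate the choice of this distribution as a game. The designer picks the correlation, and an adversary picks each cluster's outcome from a known interval $[0,w_i]$. CCN propose *independent block randomization* (IBR), which groups clusters of similar size and balances each group separately.

Blocking relies on there being one vector of sizes by which to sort. Often there are many. A platform may track several metrics, report effects for overlapping market segments, or hold competing forecasts of where demand will arise. It may also know joint constraints, such as a cap on total demand in a region. The uncertainty set is then no longer a box. It typically keeps one property of the box: an outcome vector remains possible when some of its entries are replaced by zero.

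For a general uncertainty set, the natural approach is to optimize over all correlation matrices and then round to binary assignments. CCN consider this approach and identify an obstacle (their Section 2.2 and footnote 8). The standard analysis of hyperplane rounding bounds the resulting variance from *below*, whereas the designer needs a bound from above. Indeed, rounding can turn a zero variance into a positive one. This leads to the following question.

> *How close to the optimal correlated experiment can an efficient design come when the uncertainty set is not a single box?*

### 1.1 Our Contributions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $q\in(0,\frac12]$, put

$$
t=\Phi^{-1}(1-q),\qquad \lambda=\frac{\varphi(t)^2}{q(1-q)},\qquad 
\kappa(q)=\begin{cases}1/\lambda,&\lambda\ge \frac12,\\[2pt] 4(1-\lambda),&\lambda\le \frac12.\end{cases} \tag{1}
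$$

We prove the following results for every $q$.

1. In Section 2.2, we show that negative correlation alone is insufficient. On some unions of boxes, every experiment with nonpositive pairwise correlations loses a factor arbitrarily close to $4$. This includes all IBR experiments.

2. In Section 3.2, we prove that Gaussian thresholding increases the worst-case variance by at most $\kappa(q)$. The bound holds for every correlation matrix and every hereditary set.

3. In Section 3.3, we turn this bound into a $(\kappa(q)+\varepsilon)$-approximation algorithm, given a routine that finds worst-case outcomes. For unions of boxes we obtain a ratio $\bar\kappa(q)<4$ without such a routine (see Table 1).

4. In Section 4, we prove that $\kappa(q)$ is exactly the integrality gap of the relaxation, and that any smaller ratio is NP-hard to achieve. Worst-case outcomes in the hard instances can be found by enumeration, so the algorithm and the hardness result match. We do not use the Unique Games Conjecture.

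| $q$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/10$ |
|---|---|---|---|---|---|
| Sharp ratio $\kappa(q)$ | 1.57 | 1.68 | 1.86 | 2.04 | 2.63 |
| $\bar\kappa(q)$, any union of boxes | 2.17 | 2.30 | 2.50 | 2.72 | 3.17 |
| CCN's bound for IBR, one box | 2.33 | 2.00 | 2.33 | 2.40 | 3.61 |

*Table 1: Approximation ratios, rounded to two decimals.*

On a single box with no dominating cluster, IBR is asymptotically optimal, and our results do not improve on it there.

### 1.2 Related Literature

**Gaussian Rounding in Experimental Design** Thresholding is a classical way to generate correlated binary variables (Emrich and Piedmonte 1991) and to round semidefinite programs (Goemans and Williamson 1995). Kallus (2018) proposes semidefinite heuristics for minimax design. Chen et al. (2023), Guo et al. (2025) and Thiyageswaran et al. (2026) optimize over thresholded Gaussian designs. To our knowledge, these works give no constant-factor comparison with the best binary design.

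Bhat et al. (2020) and Borusyak et al. (2026) do obtain the factor $\pi/2$. Their objectives reward a *large* assignment covariance, so the lower bound of Nesterov (1998) applies. Our objective requires the opposite inequality.

**Robust Design and Discrepancy** Harshaw et al. (2024) bound the assignment covariance of the Gram–Schmidt walk design. For general uncertainty sets, Zhang (2022) shows that it is NP-hard to distinguish zero from positive optimal variance, so no finite ratio is possible. Our use of subsets recalls hereditary discrepancy (Bansal 2010). There, each subset receives its own solution, whereas here one solution serves all subsets. Aronow and Lopatto (2026), Hull (2026) and Sudijono et al. (2026) also optimize the estimator when outcomes lie in a single box. Like CCN, we keep the estimator fixed.

**Hardness of Approximation** Briët et al. (2017) prove that $\pi/2$ is the NP-hardness threshold for maximizing a positive semidefinite form over signs. Our reduction uses the smooth label cover problem of Feldman et al. (2012), the two-threshold decoding of Guruswami et al. (2016), and a bound on degree-one Fourier weight as in Khot et al. (2007). Our gap instance adapts Grothendieck's sphere example (see Alon and Naor 2006). The new requirement is that a satisfiable instance must yield a distribution that is both balanced and nearly pairwise independent on every box.

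### 1.3 Notation and Terminology

For $S\subseteq[n]$, the vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. We write $\circ$ for the entrywise product, $r[\Sigma]$ for a function $r$ applied entrywise, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The set of correlation matrices is $\Re$. Constants in $O(\cdot)$ depend only on $q$. We assume $q\le\frac12$, since the two variants can be exchanged.

## 2 Robust Correlation Design with Hereditary Uncertainty

An *experiment* is a distribution $P$ of $Z\in\{0,1\}^n$ with all marginals equal to $q$. Let $\mathcal P_q$ be the set of experiments and $\Sigma(P)$ the correlation matrix of $Z$.

A compact set $K\subset\mathbb R^n$ is *hereditary* if $y_S\in K$ for all $y\in K$ and $S\subseteq[n]$. Outcomes may have either sign, and we assume that $K$ contains a nonzero vector. Define

$$
V_K(\Sigma)=\max_{y\in K}y^{\mathrm T}\Sigma y,\qquad 
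V^{\rm OPT}=\min_{P\in\mathcal P_q}V_K(\Sigma(P)),\qquad 
V^{\rm LB}=\min_{\Sigma\in\Re}V_K(\Sigma).
$$

Independent assignment has worst-case variance $W=\max_{y\in K}\|y\|^2$. As in Lemma 4.2 of CCN,

$$
W/4\le V^{\rm LB}\le V^{\rm OPT}\le W. \tag{2}
$$

The first inequality holds because a uniformly random $S$ gives $\mathbb E[y_S^{\mathrm T}\Sigma y_S]=\frac14\|y\|^2+\frac14y^{\mathrm T}\Sigma y$.

### 2.1 Scenario Sets in Cluster-Based Experiments

Let $y_{i1}$ and $y_{i0}$ be the potential outcomes of cluster $i$. The Horvitz–Thompson estimator

$$
\sum_i\left(\frac{y_{i1}Z_i}{q}-\frac{y_{i0}(1-Z_i)}{1-q}\right)
$$

is unbiased for the total effect. Its variance is $y^{\mathrm T}\Sigma(P)y$, where $y_i=\sqrt{q(1-q)}\,\big(\frac{y_{i1}}q+\frac{y_{i0}}{1-q}\big)$.

Our main example is a *scenario set*: a union of boxes $\prod_i[0,w_i]$, one for each vector $w\ge0$ in a given finite list. CCN study the case of one scenario. When $w$ is the indicator of a set of clusters, we also call that set a scenario.

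We use one construction from CCN (Proposition 3.1). *Complete randomization* of $k\ge2$ clusters treats a uniformly random set of $\lfloor qk\rfloor$ or $\lceil qk\rceil$ clusters, with mean size $qk$. Its pairwise correlation $\sigma_k$ lies in $[-\frac1{k-1},0)$. Its worst-case variance over $[0,1]^k$ is $f_q(k)=(\frac14+o(1))k$.

### 2.2 The Price of Negative Correlation

With nonnegative outcomes, every negative correlation lowers the variance. Nevertheless, a good experiment may need many positive correlations.

**Proposition 2.1** (*Limits of Negative Correlation*). *Let the clusters be the points of $\mathbb Z_k^N$, and let the scenarios be the axis-parallel lines. Then $V^{\rm OPT}\le f_q(k)$. Every experiment with nonpositive pairwise correlations has worst-case variance at least $k(1-1/N)$.*

*Proof.* Draw a complete randomization $\xi$ of $\mathbb Z_k$ and set $Z_x=\xi_{x_1+\dots+x_N}$. This restricts to a complete randomization on every line, which proves the first claim.

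For any experiment, the off-diagonal entries of $\Sigma$ sum to at least $-n$. If they are nonpositive, the same bound holds for the sum over collinear pairs. There are $Nn/k$ lines, and two clusters share at most one. Hence some line has off-diagonal sum at least $-k/N$, and its indicator has variance at least $k-k/N$. $\square$

The ratio tends to $4$ as $k,N\to\infty$. The proposition covers IBR, pair matching and all mixtures of such experiments.

## 3 Gaussian Threshold Experiments

Given $\Sigma\in\Re$, the *Gaussian threshold experiment* draws $g\sim N(0,\Sigma)$ and treats cluster $i$ when $g_i>t$.

Let $r_p(\rho)$ be the correlation between the indicators that two standard normals with correlation $\rho$ exceed $\Phi^{-1}(1-p)$. The experiment has correlation matrix $r_q[\Sigma]$. We have $r_p=r_{1-p}$, and $r_p(\rho)$ has the sign of $\rho$. By Mehler's formula, $r_q$ is a power series with nonnegative coefficients and leading term $\lambda\rho$.

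### 3.1 Warm-Up: Equal-Sized Clusters

Take $k$ clusters of size one, with all correlations in $\Sigma$ equal to $-1/(k-1)$. Suppose the adversary gives outcome one to a fraction $h$ of the clusters. For large $k$, the variance is about $k(h-h^2)$ before thresholding and $k(h-\lambda h^2)$ after it.

The ratio of these quantities is unbounded near $h=1$. The ratio of their maxima, however, is

$$
4\max_{0\le h\le1}(h-\lambda h^2)=\kappa(q). \tag{3}
$$

This suggests comparing the rounded variance at $y$ with the relaxed variance at a random restriction of $y$.

### 3.2 Approximation Ratio Analysis

Let $\theta=\max\{\lambda,\frac12\}$, so that $\kappa(q)=(1-\lambda)/(\theta(1-\theta))$. We keep each coordinate with probability $\theta$, using a second Gaussian threshold with the same matrix $\Sigma$. The comparison then reduces to an inequality in one variable.

**Lemma 3.1** (*Comparison of Two Thresholds*). *For all $\rho\in[-1,1]$,*

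$$
r_q(\rho)\le\lambda\rho+(1-\lambda)\,\rho\, r_\theta(\rho).
$$

We prove Lemma 3.1 in Appendix A.1.

**Theorem 3.2** (*Rounding Inequality*). *For every $\Sigma\in\Re$ and $y\in\mathbb R^n$,*

$$
y^{\mathrm T}r_q[\Sigma]\,y\le\kappa(q)\max_{S\subseteq[n]}y_S^{\mathrm T}\Sigma y_S .
$$

*Consequently, every hereditary $K$ satisfies $V_K(r_q[\Sigma])\le\kappa(q)V_K(\Sigma)$ and $V^{\rm OPT}\le\kappa(q)V^{\rm LB}$.*

*Proof.* Draw $g\sim N(0,\Sigma)$ and let $S=\{i:g_i\le\Phi^{-1}(\theta)\}$. Put

$$
T=\mathbb E[\mathbf 1_S\mathbf 1_S^{\mathrm T}]=\theta^2\mathbf 1\mathbf 1^{\mathrm T}+\theta(1-\theta)r_\theta[\Sigma],\qquad 
\Gamma=\lambda\Sigma+(1-\lambda)\,\Sigma\circ r_\theta[\Sigma].
$$

Then $\kappa\,\Sigma\circ T-\Gamma=(\kappa\theta^2-\lambda)\Sigma$. The coefficient is nonnegative because $\theta\ge\lambda$. Together with Lemma 3.1, this gives

$$
r_q[\Sigma]\le\Gamma\ \text{ entrywise},\qquad \Gamma\preceq\kappa\,\Sigma\circ T. \tag{4}
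$$

For $y\ge0$, it follows that $y^{\mathrm T}r_q[\Sigma]y\le\kappa\,\mathbb E[y_S^{\mathrm T}\Sigma y_S]$.

For general $y$, choose a diagonal sign matrix $D$ with $Dy=|y|$, and let $\Sigma'=D\Sigma D$. Since $r_q$ has nonnegative coefficients, $-r_q(-\rho)\le r_q(\rho)$. Hence $y^{\mathrm T}r_q[\Sigma]y\le|y|^{\mathrm T}r_q[\Sigma']\,|y|$. Apply the first case to $\Sigma'$ and $|y|$, and use $|y|_S^{\mathrm T}\Sigma'|y|_S=y_S^{\mathrm T}\Sigma y_S$. $\square$

The rounding does not depend on $K$. One experiment therefore satisfies the bound for all hereditary sets at once.

### 3.3 Computing the Experiment

An *$\alpha$-oracle* for $K$ takes a correlation matrix $C$ and returns $y\in K$ with $V_K(C)\le\alpha\, y^{\mathrm T}Cy$. For example, enumeration gives a polynomial-time $1$-oracle when every scenario has $O(\log n)$ nonzero entries.

**Theorem 3.3** (*Approximation Algorithms*). *Fix $q$. In time polynomial in the input size and $1/\varepsilon$, one can compute a Gaussian threshold experiment with worst-case variance at most $(1+\varepsilon)\,c\,V^{\rm LB}$ in each of the following cases.*

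1. *$K$ is hereditary and has a polynomial-time $\alpha$-oracle, and $c=\alpha\kappa(q)$.*
2. *$K$ is any scenario set, and*

$$
c=\bar\kappa(q)\triangleq\frac\pi2\lambda+\min\Big\{\kappa(q),\ \frac{\kappa(q)-\lambda}{0.796}\Big\}.
$$

We prove Theorem 3.3 in Appendix A.2. The algorithm is a subgradient method in which the random restriction from Theorem 3.2 supplies each step. Formula (1) gives $\bar\kappa(q)<4$ for every $q$, and $\bar\kappa(1/2)<2.18$.

## 4 Optimality of the Approximation Ratio

We first show that no other way of rounding the relaxation does better.

**Theorem 4.1** (*Integrality Gap*). *For every $q$, the supremum of $V^{\rm OPT}/V^{\rm LB}$ over scenario sets, and hence over hereditary sets, equals $\kappa(q)$.*

The next result rules out better relaxations as well.

**Theorem 4.2** (*Hardness of Approximation*). *For every $q$ and $\varepsilon>0$, there is a constant $N$ with the following property. Given a list of scenarios, each a set of $N$ clusters, it is NP-hard to distinguish*

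$$
V^{\rm OPT}\le(1+\varepsilon)\frac N4\qquad\text{from}\qquad V^{\rm OPT}\ge(\kappa(q)-\varepsilon)\frac N4 .
$$

We prove Theorems 4.1 and 4.2 in Appendices A.3 and A.4.

The hard instances have a $1$-oracle. Thus $\kappa(q)$ is the exact approximation threshold for hereditary sets with an efficient $1$-oracle. On these instances, the worst-case variance of any experiment can also be estimated from polynomially many samples. Hence no polynomial-time sampler achieves a constant ratio below $\kappa(q)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Both proofs show that binary assignments retain at most about a fraction $\lambda$ of the ideal negative correlation. The next lemma converts such a statement into a variance bound.

**Lemma 4.3** (*Random Restriction of a Scenario*). *Let $(c_1,\dots,c_N)$ be a random tuple of clusters. Suppose that, with probability at least $1-\gamma$, its entries are distinct and form a scenario. For an assignment $z$, put*

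$$
D(z)=\frac1N\,\mathbb E\sum_{i\ne j}(z_{c_i}-q)(z_{c_j}-q).
$$

*If an experiment $P$ satisfies $\mathbb E_P D(Z)\ge-\varphi(t)^2-\epsilon$ for some $\epsilon\ge0$, then*

$$
V_K(\Sigma(P))\ge N\big(\kappa(q)/4-O(\epsilon)\big)-\gamma N^2.
$$

*Proof.* Keep each position independently with probability $h$. Consider the variance of the sum of the kept assignments, divided by $q(1-q)$. Its average over the tuple and the kept positions is

$$
N\Big(h+h^2\,\frac{\mathbb E_PD(Z)}{q(1-q)}\Big).
$$

This normalized variance is at most $V_K(\Sigma(P))$ when the tuple is a scenario, and at most $N^2$ otherwise. Maximize over $h$ and use (3). $\square$

## 5 Conclusion and Further Directions

Allowing outcomes to vanish is enough to make robust correlation design approximable, and the best ratio is $\kappa(q)$. A Gaussian threshold experiment attains this ratio, while experiments based only on negative correlation cannot beat $4$.

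Two questions remain open. First, for unions of large boxes we have no efficient $1$-oracle, and at $q=1/2$ our results place the threshold between $\pi/2$ and $2.18$. Second, intervals bounded away from zero do not form hereditary sets. It would be useful to know how the ratio grows as these intervals narrow.

## References

Alon, N. and Naor, A. (2006), 'Approximating the cut-norm via Grothendieck's inequality', *SIAM Journal on Computing* **35**(4).

Aronow, P. M. and Lopatto, P. (2026), 'Minimax unbiased estimation for finite populations with bounded outcomes', arXiv:2605.20572.

Bansal, N. (2010), 'Constructive algorithms for discrepancy minimization', *FOCS*.

Bhat, N., Farias, V. F., Moallemi, C. C. and Sinha, D. (2020), 'Near-optimal A-B testing', *Management Science* **66**(10).

Borusyak, K., Hull, P. and Munro, E. (2026), 'Robust signal maximization in spillover experiments', arXiv:2607.18601.

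Briët, J., Regev, O. and Saket, R. (2017), 'Tight hardness of the non-commutative Grothendieck problem', *Theory of Computing* **13**(15).

Candogan, O., Chen, C. and Niazadeh, R. (2023), 'Correlated cluster-based randomized experiments: Robust variance minimization', version of March 22, 2023.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011), *Normal Approximation by Stein's Method*, Springer.

Chen, Q., Li, B., Deng, L. and Wang, Y. (2023), 'Optimized covariance design for AB test on social network under interference', arXiv:2311.14042.

Emrich, L. J. and Piedmonte, M. R. (1991), 'A method for generating high-dimensional multivariate binary variates', *The American Statistician* **45**(4).

Feldman, V., Guruswami, V., Raghavendra, P. and Wu, Y. (2012), 'Agnostic learning of monomials by halfspaces is hard', *SIAM Journal on Computing* **41**(6).

Ghoshal, S. and Saket, R. (2019), 'Hardness of learning DNFs using halfspaces', arXiv:1911.06358.

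Goemans, M. X. and Williamson, D. P. (1995), 'Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming', *Journal of the ACM* **42**(6).

Guo, W., Liang, T. and Toulis, P. (2025), 'Gaussianized design optimization for covariate balance in randomized experiments', arXiv:2502.16042.

Guruswami, V., Raghavendra, P., Saket, R. and Wu, Y. (2016), 'Bypassing UGC from some optimal geometric inapproximability results', *ACM Transactions on Algorithms* **12**(1).

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024), 'Balancing covariates in randomized experiments with the Gram–Schmidt walk design', *Journal of the American Statistical Association* **119**(548).

Hull, P. (2026), 'Robust experimental design and estimation with bounded potential outcomes', arXiv:2608.09812.

Kallus, N. (2018), 'Optimal a priori balance in the design of controlled experiments', *Journal of the Royal Statistical Society: Series B* **80**(1).

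Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007), 'Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?', *SIAM Journal on Computing* **37**(1).

Nesterov, Y. (1998), 'Semidefinite relaxation and nonconvex quadratic optimization', *Optimization Methods and Software* **9**.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026), 'Sharp minimax theory for randomized experiments', arXiv:2608.13822.

Thiyageswaran, V., Kokot, A., Brennan, J., Meilă, M., Yu, C. L. and Fazel, M. (2026), 'Optimal design under interference, homophily, and robustness trade-offs', arXiv:2601.17145.

Zhang, P. (2022), 'Hardness results for minimizing the covariance of randomly signed sum of vectors', arXiv:2211.14658.

## A Proofs

### A.1 Proof of Lemma 3.1

For $x\ge0$, let $F_x=r_p$ with $p=\Phi(-\sqrt x)$, and let $\lambda_x=F_x'(0)$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. Hence

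$$
F_x(\rho)=\lambda_x\int_0^\rho\frac{e^{xu/(1+u)}}{\sqrt{1-u^2}}\,du .
$$

Put $\psi(a)=\sin a/(1+\sin a)$, which increases from $0$ to $\frac12$ on $[0,\pi/2]$. Then

$$
F_x(\sin a)=\lambda_x\int_0^ae^{x\psi},\qquad \frac1{\lambda_x}=\int_0^{\pi/2}e^{x\psi}.
$$

In particular, $\lambda_x$ decreases from $\lambda_0=2/\pi$.

Fix $x=t^2$, so that $r_q=F_x$ and $\lambda=\lambda_x$. Write $r_\theta=F_z$. Since $\frac12\le\theta\le2/\pi<\Phi(1/\sqrt8)=0.638\ldots$, we have $z\le1/8$. With $G(\rho)=F_x(\rho)-\lambda\rho$, we must prove

$$
G(\rho)\le(1-\lambda)\,\rho F_z(\rho). \tag{5}
$$

**Preliminary estimates.** We have $G(\sin a)=\lambda\int_0^a(e^{x\psi(b)}-\cos b)\,db$, which is convex in $a\in[0,\pi/2]$.

For $j\ge1$, let $M_j$ and $m_j$ be the integrals of $\psi^j$ over $[0,\pi/2]$ and $[0,\pi/4]$. For $j=0$, use the integrand $1-\cos$ instead. The substitution $v=\tan(\pi/4-a/2)$ gives $\psi=(1-v^2)/2$ and leads to these values:

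| $j$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $M_j$ | $\frac\pi2-1$ | $\frac\pi2-1$ | $\frac\pi2-\frac43$ |
| $m_j$ | $\frac\pi4-\frac1{\sqrt2}$ | $\frac\pi4-2+\sqrt2$ | $\frac\pi4-\frac53+\frac{2\sqrt2}3$ |

With $\rho_0=1/\sqrt2$,

$$
1-\lambda=G(1)=\lambda\sum_{j\ge0}\frac{M_jx^j}{j!},\qquad G(\rho_0)=\lambda\sum_{j\ge0}\frac{m_jx^j}{j!}. \tag{6}
$$

Because $\psi$ is increasing, $m_j/M_j\le m_2/M_2<0.26$ for $j\ge2$. Keeping only the first terms of (6) therefore gives

$$
0.3\,G(1)-G(\rho_0)\ge\lambda(0.092-0.029x+0.004x^2)>0,
$$

$$
0.28\,G(1)-G(\rho_0)\ge\lambda(0.08-0.04x).
$$

The series of $G$ has nonnegative coefficients and no terms of degree below two. Thus $G(\rho)\le2\rho^2G(\rho_0)$ for $0\le\rho\le\rho_0$. On that interval,

$$
G(\rho)\le0.6(1-\lambda)\rho^2,\qquad\text{and}\qquad G(\rho)\le0.56(1-\lambda)\rho^2\ \text{ if }x\le2. \tag{7}
$$

Finally, $1/\lambda_z\le\pi/2+ze^{z/2}M_1<5/3$. Hence $\lambda_z>0.6$ for every $z\le1/8$.

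**Case One: $0\le\rho\le\rho_0$.** Here $F_z(\rho)\ge\lambda_z\rho\ge0.6\rho$, so (7) gives (5).

**Case Two: $\rho_0\le\rho\le1$.** Write $\rho=\cos(\pi u/2)$ with $0\le u\le\frac12$. Convexity in the angle gives $G(\rho)\le(1-\lambda)(1-1.4u)$. We also have $\rho\ge1-1.24u^2$ and $F_z(\rho)\ge1-e^{1/16}u\ge1-1.07u$. Since $1.24u(1-1.07u)\le0.29$,

$$
\rho F_z(\rho)\ge1-1.07u-1.24u^2(1-1.07u)\ge1-1.36u .
$$

This proves (5).

**Case Three: negative arguments.** Let $0<\rho\le1$. We need $G(-\rho)\le(1-\lambda)\rho\,|F_z(-\rho)|$, and we know that $G(-\rho)\le G(\rho)$.

If $\lambda\le\frac12$, then $z=0$ and $F_z$ is odd, so the first two cases suffice. Assume $\lambda>\frac12$. By (6),

$$
1>\beta\triangleq\frac{1-\lambda}\lambda\ge\Big(\frac\pi2-1\Big)(1+x+0.2x^2), \tag{8}
$$

so $x<0.76$. Define

$$
H_x(\rho)=\frac{|F_x(-\rho)|}{\lambda_x}=\int_0^\rho\frac{e^{-xu/(1-u)}}{\sqrt{1-u^2}}\,du .
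$$

We claim that

$$
|F_z(-\rho)|\ge0.56\rho. \tag{9}
$$

Both $\lambda_z$ and $H_z$ decrease in $z$, so it suffices to take $z=1/8$. For $u\le\frac34$, we have $1/(1-u)\le1+4u$ and $(1-u^2)^{-1/2}\ge e^{u^2/2}$. The integrand is then at least $1-u/8$. This gives $|F_z(-\rho)|\ge0.6\rho(1-\rho/16)\ge0.57\rho$ for $\rho\le\frac34$.

On $[\frac34,1]$ the integrand decreases, because $u(1-u)/(1+u)\le\frac18$. Hence $H_z$ is concave there. At the right endpoint, $|F_z(-1)|=\Phi(-\sqrt z)/\Phi(\sqrt z)>0.56$. This proves (9).

For $\rho\le\rho_0$, combine (7) and (9).

For $\rho\ge\rho_0$, note that $G(-\rho)=\lambda(\rho-H_x(\rho))$. By (9), it suffices to prove

$$
\rho\le H_x(\rho_0)+0.56\beta\rho^2.
$$

By the arithmetic–geometric mean inequality, this follows from $2.24\,\beta H_x(\rho_0)\ge1$.

The average of $\sin a/(1-\sin a)$ on $[0,\pi/4]$ is $4\sqrt2/\pi-1<0.81$. Jensen's inequality gives $H_x(\rho_0)\ge\frac\pi4e^{-0.81x}$. Also, $e^{0.81x}\le1+x+0.2x^2$ on $[0,0.76]$, since the difference is convex and nonpositive at both endpoints. By (8),

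$$
2.24\,\beta H_x(\rho_0)\ge2.24\Big(\frac\pi2-1\Big)\frac\pi4>1.004 .\qquad\square
$$

### A.2 Proof of Theorem 3.3

Let $\mathcal M$ be the convex hull of $\{yy^{\mathrm T}:y\in K\}$. Suppose that, given $\Sigma\in\Re$, we can compute $M\in\mathcal M$ with

$$
V_K(r_q[\Sigma])\le c\,\langle M,\Sigma\rangle. \tag{10}
$$

Such an $M$ is nonzero by (2).

Start at $\Sigma_1=I$ and run $J=\lceil(4n/\varepsilon)^2\rceil$ steps. At step $j$, compute $M_j$ from $\Sigma_j$. Let $\Sigma_{j+1}$ be the Frobenius projection onto $\Re$ of $\Sigma_j-\eta M_j/\|M_j\|_F$, where $\eta=n/\sqrt J$. If $\Sigma^*$ attains $V^{\rm LB}$, then

$$
\|\Sigma_{j+1}-\Sigma^*\|_F^2\le\|\Sigma_j-\Sigma^*\|_F^2-2\eta\,\frac{\langle M_j,\Sigma_j-\Sigma^*\rangle}{\|M_j\|_F}+\eta^2 .
$$

Sum over $j$ and use $\|I-\Sigma^*\|_F\le n$. Some $j$ then satisfies $\langle M_j,\Sigma_j-\Sigma^*\rangle\le n\|M_j\|_F/\sqrt J$.

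We have $\|M_j\|_F\le W\le4V^{\rm LB}$ and $\langle M_j,\Sigma^*\rangle\le V^{\rm LB}$. Hence the smallest value of $\langle M_j,\Sigma_j\rangle$ is at most $(1+\varepsilon)V^{\rm LB}$. Output the corresponding $\Sigma_j$ and apply (10). The projections, Gaussian integrals and semidefinite programs need only inverse-polynomial accuracy, which we absorb into $\varepsilon$.

It remains to obtain (10).

**Part 1.** Call the oracle on $r_q[\Sigma]$ to get $y$. Return $M=\mathbb E[y_Sy_S^{\mathrm T}]$, with $S$ as in the proof of Theorem 3.2.

**Part 2.** Fix a scenario $w$ and let $D=\operatorname{diag}(w)$. Put

$$
G_1=D\Sigma D,\qquad G_2=D(\Sigma\circ r_\theta[\Sigma])D.
$$

The matrix $G_1$ is positive semidefinite, and $G_2$ is entrywise nonnegative.

Solve the semidefinite program that maximizes $\langle Y,\lambda G_1+(1-\lambda)G_2\rangle$ over matrices $Y_{ij}=\frac14\langle u_0+u_i,u_0+u_j\rangle$, where the $u_i$ are unit vectors. Call its value $U$. The program admits $Y=xx^{\mathrm T}$ for every $x\in\{0,1\}^n$. By (4), $U$ bounds the worst-case variance of $r_q[\Sigma]$ on this box.

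Take a random hyperplane. Let $x_i$ indicate that $u_i$ and $u_0$ lie on the same side, and put $X=\mathbb E[xx^{\mathrm T}]$. We use two known bounds:

- $X\succeq\frac2\pi Y$, because $\arcsin[C]\succeq C$ for correlation matrices $C$ (Nesterov 1998).
- $X_{ij}\ge0.796\,Y_{ij}$ for all $i,j$ (Goemans and Williamson 1995, Section 7.3).

With $T$ as in (4), the matrices $DXD$, $(DXD)\circ T$ and $(ww^{\mathrm T})\circ T$ belong to $\mathcal M$. Let $v$ be the largest of their inner products with $\Sigma$.

Put $a=\langle X,G_1\rangle$ and $b=\langle X,G_2\rangle$. Then $a\le v$, and (4) gives $\lambda a+(1-\lambda)b\le\kappa v$. Since $\pi/2>1/0.796$,

$$
U\le\frac\pi2\lambda a+\frac{(1-\lambda)b}{0.796}\le\Big(\frac\pi2\lambda+\frac{\kappa-\lambda}{0.796}\Big)v .
$$

Alternatively, $Y_{ij}\le1$ and (4) give

$$
(1-\lambda)\langle Y,G_2\rangle\le(1-\lambda)\mathbf 1^{\mathrm T}G_2\mathbf 1\le\kappa v.
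$$

Thus $U\le(\frac\pi2\lambda+\kappa)v$ as well. Among the three matrices for all scenarios, return the one with the largest inner product with $\Sigma$. $\square$

### A.3 Proof of Theorem 4.1

Theorem 3.2 gives the upper bound. For the lower bound, take $k$ large and set $\rho=-1/(k-1)$ and $\gamma=k^{-2}$.

Partition the unit sphere of $\mathbb R^A$ into finitely many measurable cells of diameter at most $\gamma$. The cells are the clusters, and we choose a unit vector in each. A scenario is any set of $k$ cells whose vectors have pairwise inner products within $3\gamma$ of $\rho$. The Gram matrix of these vectors shows that

$$
V^{\rm LB}\le\max_{0\le j\le k}\frac{j(k-j)}{k-1}+3=\frac k4+O(1).
$$

Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors in $\mathbb R^A$, with cross-covariance $\rho I$ between any two. For $A$ large, the cells containing their directions form a scenario with probability at least $1-\gamma$.

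An assignment $z$ defines a function $g:\mathbb R^A\to\{0,1\}$. Let $\Delta=\mathbb Eg-q$ and $\nu=\|\mathbb E[g(X_1)X_1]\|$. The Hermite expansion gives

$$
D(z)\ge(k-1)\big(\Delta^2+\rho\nu^2-\rho^2\big).
$$

For a suitable standard normal projection $\zeta$ of $X_1$,

$$
\nu=\mathbb E[g\zeta]\le\mathbb E(\zeta-t)_++t\,\mathbb Eg=\varphi(t)+t\Delta. \tag{11}
$$

Minimizing over $\Delta$ gives $D(z)\ge-\varphi(t)^2-O(1/k)$ for every $z$. Lemma 4.3 now yields $V^{\rm OPT}\ge\kappa(q)k/4-O(1)$. Let $k\to\infty$. $\square$

### A.4 Proof of Theorem 4.2

We reduce from the following problem. The theorem is due to Feldman et al. (2012), and we use the form stated by Ghoshal and Saket (2019, Theorem 2.6).

**Theorem A.1** (*Smooth Label Cover*). *For every even $k$ and $s>0$ there is $d$ such that, for every $J$, the following holds for some constants $R$ and $L$.*

*An instance is a regular $k$-uniform hypergraph with maps $\pi_{e,v}:[R]\to[L]$ for $v\in e$. Every fiber of every map has size at most $d$. For each vertex $v$ and labels $\ell\ne\ell'$, a random edge $e\ni v$ has $\pi_{e,v}(\ell)=\pi_{e,v}(\ell')$ with probability at most $1/J$. It is NP-hard to distinguish these cases:*

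- *Yes: some labeling makes all $k$ projected labels agree on every edge.*
- *No: under every labeling, at most a fraction $s$ of the edges have two agreeing projected labels.*

**Parameters.** Take $k$ large and even. Set $\delta=1/k$, $\eta=\delta^2$ and $s=\delta\eta^4$, which determines $d$. Choose $J\ge k(d/\eta)^4/\delta$, which determines $R$ and $L$. Finally, choose $m\ge\max\{2^{kR+1},k^3d^2\}$, and set $N=km$ and $\gamma=N^{-3}$.

For $r\in[k]$ and $\ell\in[R]$, define the offset $o_{r\ell}=2^{(r-1)R+\ell}$. The differences of ordered pairs of distinct offsets are nonzero and distinct modulo $m$.

**Construction.** Fix an edge $e=(v_1,\dots,v_k)$ and write $\pi_r=\pi_{e,v_r}$. Draw independent complete randomizations $\xi^{j,h}\in\{0,1\}^k$ for $(j,h)\in[L]\times\mathbb Z_m$. Also draw independent uniform permutations $\omega_1,\dots,\omega_k$ of $\mathbb Z_m$. A *column* is the collection of bits

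$$
X_{r,i,\ell}=\xi_r^{\,\pi_r(\ell),\ \omega_r(i)+o_{r\ell}},\qquad r\in[k],\ i\in\mathbb Z_m,\ \ell\in[R].
$$

An *array* consists of $A$ independent columns. It has $N$ *rows* $X_{r,i}\in\{0,1\}^{[R]\times[A]}$.

The clusters are all pairs $(v,x)$ with $v$ a vertex and $x\in\{0,1\}^{[R]\times[A]}$. An array gives the tuple of clusters $(v_r,X_{r,i})$. Call the array *typical* if these $N$ clusters are distinct and the empirical law of its columns is within $\gamma$ of the column law in total variation.

Any two rows differ in a given column with positive probability. By the law of large numbers, we can therefore fix a constant $A$ such that arrays are typical with probability at least $1-\gamma$ on every edge.

Create one scenario for each edge and each typical array. The list of typical arrays depends only on $(\pi_1,\dots,\pi_k)$, which has a constant number of possible values. The reduction thus runs in polynomial time.

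**The Yes case.** Let $\ell(\cdot)$ be a satisfying labeling. Choose $c\in[A]$ uniformly and assign the bit $x_{\ell(v),c}$ to cluster $(v,x)$.

On a scenario, this assignment is within $\gamma$ in total variation of $(X_{r,i,\ell(v_r)})_{r,i}$ for a random column. All labels $\pi_r(\ell(v_r))$ equal the same $j$. Conditional on the permutations, these bits are therefore a rearrangement of the $m$ independent complete randomizations $\xi^{j,h}$. Their worst-case variance is at most $mf_q(k)$.

Each cluster that lies in a scenario has marginal within $\gamma$ of $q$. Correct it to exactly $q$ by changing the cluster's assignment with probability at most $\gamma$. Give all other clusters independent Bernoulli$(q)$ assignments. The total variation error on a scenario is now at most $(N+1)\gamma$. Hence

$$
V^{\rm OPT}\le mf_q(k)+O(N^3\gamma)=\Big(\frac14+o(1)\Big)N\qquad\text{as }k\to\infty.
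$$

**The No case.** We apply Lemma 4.3 to the tuple given by a uniform edge and a random array. The proof has four steps.

*Step 1: The joint law of two rows.* Let $\chi(x)=(x-q)/\sqrt{q(1-q)}$, applied entrywise.

In one column, the $R$ bits of a row come from distinct vectors $\xi^{j,h}$. They are thus independent Bernoulli$(q)$ variables. Bit $\ell$ of row $(r,i)$ and bit $\ell'$ of another row $(r',i')$ come from the same vector exactly when

$$
\pi_r(\ell)=\pi_{r'}(\ell')\qquad\text{and}\qquad\omega_r(i)-\omega_{r'}(i')=o_{r'\ell'}-o_{r\ell}.
$$

Given the permutations, this holds for at most one pair $(\ell,\ell')$. That pair has correlation $1$ if $r=r'$ and correlation $\sigma_k$ otherwise.

Average over the permutations. In one column, the two rows then have density $1+\chi(x)^{\mathrm T}B\chi(x')$ with respect to the product measure, where

$$
B_{\ell\ell'}=\mathbf 1\{\pi_r(\ell)=\pi_{r'}(\ell')\}\cdot
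\begin{cases}\mathbf 1\{\ell\ne\ell'\}/(m-1),&r=r',\\ \sigma_k/m,&r\ne r'.\end{cases}
$$

The bound on the fibers gives $\|B\|_{\rm op}\le2d/m$.

Fix an assignment $z$ and let $g_v(x)=z_{(v,x)}$. Under the product Bernoulli$(q)$ measure, define

$$
\Delta_v=\mathbb Eg_v-q,\qquad a_v(\ell,c)=\mathbb E[g_v(x)\chi(x_{\ell,c})].
$$

Parseval's identity gives $\|a_v\|\le1$. On the edge $e$, abbreviate the subscript $v_r$ to $r$, and put

$$
b_r(j,c)=\sum_{\ell\in\pi_r^{-1}(j)}a_r(\ell,c),\qquad \bar b=\frac1k\sum_rb_r .
$$

Expand the product of the $A$ column densities. A set $C$ of columns contributes the bilinear form $B^{\otimes|C|}$, applied to the Fourier coefficients that have one index in each column of $C$ and none elsewhere. By Cauchy–Schwarz and Parseval, the terms with $|C|\ge2$ total at most $\|B\|_{\rm op}^2$ in absolute value. Thus

$$
\mathbb E\big[(g_r(X_{r,i})-q)(g_{r'}(X_{r',i'})-q)\big]\ge\Delta_r\Delta_{r'}+\sum_ca_r(\cdot,c)^{\mathrm T}Ba_{r'}(\cdot,c)-\frac{4d^2}{m^2}.
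$$

Sum over ordered pairs of distinct rows. The constant terms give $m^2(\sum_r\Delta_r)^2-m\sum_r\Delta_r^2$. The linear terms give $m$ times

$$
\sum_r\big(\|b_r\|^2-\|a_r\|^2\big)+\sigma_k\sum_{r\ne r'}\langle b_r,b_{r'}\rangle
=(1-\sigma_k)\sum_r\|b_r-\bar b\|^2+k\big(1+(k-1)\sigma_k\big)\|\bar b\|^2-\sum_r\|a_r\|^2 .
$$

Since $-\frac1{k-1}\le\sigma_k\le0$, dividing by $N$ and averaging over edges yields

$$
D(z)\ge\mathbb E_e\,\frac1k\sum_r\Big(\|b_r-\bar b\|^2-\|a_r\|^2-\Delta_r^2\Big)-O(\delta). \tag{12}
$$

*Step 2: Large coefficients.* Write $a_v=a_v^{\rm large}+a_v^{\rm small}$, according to whether an entry exceeds $\delta$ in absolute value. Define

$$
\Lambda_v=\{\ell:\max_c|a_v(\ell,c)|>\eta\},\qquad \Lambda_v'=\{\ell:\max_c|a_v(\ell,c)|>\eta/d\}.
$$

These sets have sizes at most $\eta^{-2}$ and $(d/\eta)^2$. Call an edge *good* if each $\pi_r$ is injective on $\Lambda_r'$ and the sets $\pi_r(\Lambda_r)$ are pairwise disjoint.

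By smoothness, injectivity fails on at most a fraction $k(d/\eta)^4/J\le\delta$ of the edges. Next, label each $v$ independently by a uniform element of $\Lambda_v$, or arbitrarily if this set is empty. An edge on which disjointness fails gets two agreeing labels with probability at least $\eta^4$. Such edges therefore form a fraction at most $s/\eta^4=\delta$.

Consider a good edge and a large entry $a_r(\ell,c)$, and let $j=\pi_r(\ell)$. Injectivity and the bound on the fibers give $|b_r(j,c)-a_r(\ell,c)|\le\eta$. For $r'\ne r$, the fiber $\pi_{r'}^{-1}(j)$ contains no label of $\Lambda_{r'}$ and at most one label of $\Lambda'_{r'}$. Hence $|b_{r'}(j,c)|\le2\eta$. It follows that

$$
|b_r(j,c)-\bar b(j,c)|\ge(1-1/k)\big(|a_r(\ell,c)|-3\eta\big)\ge(1-4\delta)\,|a_r(\ell,c)|.
$$

Distinct large entries of $a_r$ give distinct pairs $(j,c)$. Thus $\|b_r-\bar b\|^2\ge\|a_r^{\rm large}\|^2-8\delta$ on good edges, and (12) becomes

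$$
D(z)\ge-\mathbb E_e\,\frac1k\sum_r\Big(\|a_r^{\rm small}\|^2+\Delta_r^2\Big)-O(\delta). \tag{13}
$$

*Step 3: Small coefficients.* Let $\nu=\|a_v^{\rm small}\|$ and suppose $\nu>0$. Put

$$
Q=\sum_{\ell,c}a_v^{\rm small}(\ell,c)\,\chi(x_{\ell,c}).
$$

We use the Berry–Esseen theorem in Wasserstein distance (Chen et al. 2011, Chapter 4). It states that a sum of independent centered variables $Y_i$ with total variance $\nu^2$ is within $C\sum_i\mathbb E|Y_i|^3/\nu^2$ of $N(0,\nu^2)$, for an absolute constant $C$. For $Q$ this distance is $O(\delta)$. Arguing as in (11),

$$
\nu^2=\mathbb E[g_vQ]\le\mathbb E(Q-\nu t)_++\nu t\,\mathbb Eg_v\le\nu\big(\varphi(t)+t\Delta_v\big)+O(\delta).
$$

The inequality $\nu u\le(\nu^2+u^2)/2$ now gives

$$
\|a_v^{\rm small}\|^2\le\varphi(t)^2+O(|\Delta_v|+\delta). \tag{14}
$$

This bound also holds when $\nu=0$.

*Step 4: The means.* Let $P$ be an optimal experiment. By (2), its worst-case variance is at most $N$. For each edge and each $r$, Jensen's inequality gives

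$$
m^2\Delta_r^2\le\mathbb E_X\Big(\sum_i\big(z_{(v_r,X_{r,i})}-q\big)\Big)^2 .
$$

For a typical array, the sum runs over a subset of a scenario. Taking expectations under $P$ therefore gives

$$
\mathbb E_P\Delta_r^2\le N/m^2+\gamma=O(\delta^2).
$$

Combining this with (13) and (14) yields $\mathbb E_PD(Z)\ge-\varphi(t)^2-O(\delta)$. By Lemma 4.3,

$$
V^{\rm OPT}\ge\big(\kappa(q)-O(1/k)\big)\frac N4 .
$$

Taking $k$ large enough in terms of $q$ and $\varepsilon$ completes the proof. $\square$
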